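# An Elementary Proof of Bayesian Consistency for the Long Memory Parameter in FEXP Models of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency theorem of Holan, McElroy and Chakraborty (2009) for the Gaussian fractional exponential (FEXP) model with unknown mean, bounded random order and exact likelihood. Specifically, the posterior mean of the memory parameter $d$ is consistent under every proper prior that keeps $d$ in $(0,1/2)$ and has the true spectral parameter in its support. The support condition is left unstated in the original theorem, and we show that it cannot be omitted. The proof tests the energy of the series in finitely many frequency bands away from the origin. It uses no limit theory for Toeplitz determinants or products, no sieve, and no condition on the tails of the prior.

**Keywords:** Band-pass filter; Bayesian consistency; FEXP; hierarchical Bayes; long-range dependence; spectral density

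## 1 Introduction

Slowly decaying autocorrelations are common in hydrological, climatic and economic records, and their rate of decay is summarized by the memory parameter $d$. A convenient model for such data is the FEXP model (Beran 1993), which has spectral density

$$f(\lambda)=|1-e^{-i\lambda}|^{-2d}\exp\Big\{\sum_{j=0}^{m}b_j\cos(j\lambda)\Big\},\qquad \lambda\in[-\pi,\pi]. \tag{1}$$

Holan et al. (2009) placed a hierarchical prior on $d$, the coefficients $b_j$, the order $m$ and the mean. Their Theorem 1 asserts that the posterior mean of $d$, computed from the exact Gaussian likelihood, is consistent when $m$ is bounded.

Two routes to results of this type have been taken. The first studies the log likelihood uniformly in the parameter. Liseo et al. (2001) did so for the Whittle likelihood, and Holan et al. (2009) passed to the exact likelihood through Lemmas 5.3 and 5.4 and the proof of Theorem 3.1 of Dahlhaus (1989). Those results concern Toeplitz matrices with singular symbols and assume a compact parameter space. In the hierarchical model, however, the coefficients and the mean are unbounded.

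The second route is the testing method of Schwartz (1965), extended to dependent data by Barron (1988). Choudhuri et al. (2004) applied it to short memory spectra under the Whittle likelihood. The work closest to ours is that of Rousseau and Liseo (2007) and Rousseau et al. (2012), who apply it under long memory and the exact likelihood; see also Kruijer and Rousseau (2013). They allow infinite order and negative $d$, and obtain almost sure convergence and rates. On the other hand, their likelihood has mean zero, and their priors keep the short memory factor between fixed positive bounds. This excludes the normal and inverse gamma hierarchy of Holan et al. (2009). Their tests are likelihood ratio tests over a net, analyzed in three regimes of $d$ using approximations to traces of products of Toeplitz matrices.

We follow Schwartz and Barron, but with different tests. Since $\log f$ is linear in the parameters, every distant alternative is uniformly too large, or uniformly too small, on one of finitely many frequency bands that avoid the pole. This can be detected from the sum of squares of a filtered series. The filter is a Bernstein polynomial, a design borrowed from signal processing (Herrmann 1971; Rajagopal and Dutta Roy 1987). It removes the mean exactly and is exponentially small outside its band. Leakage from other frequencies can therefore matter only when the variance is exponentially large, and such an alternative is rejected by the first observation alone. To our knowledge this construction of the tests is new; the remaining steps are standard in kind.

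Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. The theorem is proved in Appendix A, and the support condition is examined in Appendix B.

## 2 The Hierarchical FEXP Model

### 2.1 Likelihood

Fix an integer $M$ that bounds the order. After padding with zeros, the parameter of (1) is
$$\theta=(d,b_0,\dots,b_M)\in\Theta=[0,1/2)\times\mathbb R^{M+1},$$
and we write $f_\theta$ for the corresponding function. By a spectral density we mean any even, nonnegative, integrable function on $[-\pi,\pi]$.

Let $\langle h\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}h(\lambda)\,\mathrm d\lambda$. For real, even, integrable $h$, let $\Sigma_n(h)$ be the $n\times n$ matrix with $(s,t)$ entry $\langle h\,e^{i(s-t)\lambda}\rangle$. Directly from this definition, for $v\in\mathbb R^n$,

$$v'\Sigma_n(h)v=\langle hJ_v\rangle,\qquad \operatorname{tr}\Sigma_n(h)=n\langle h\rangle,\qquad\text{where } J_v(\lambda)=\Big|\sum_t v_te^{it\lambda}\Big|^2. \tag{2}$$

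In particular, $h_1\le h_2$ implies that $\Sigma_n(h_2)-\Sigma_n(h_1)$ is nonnegative definite, and constant bounds on $h$ also bound the eigenvalues of $\Sigma_n(h)$.

A sample $x=(x_1,\dots,x_n)$ from a stationary Gaussian process with mean $\mu$ and spectral density $f$ has law $P_{f,\mu}=\mathcal N(\mu\underline1,\Sigma_n(f))$, where $\underline 1$ is the vector of ones. Its density is denoted by $p_{f,\mu}$. When $f=f_\theta$ we write $P_{\theta,\mu}$ and $p_{\theta,\mu}$.

### 2.2 Priors and Posteriors

The theorem of Holan et al. (2009) concerns priors of the form
$$p(b|\sigma^2,m)\,p(\sigma^2|m)\,p(m)\,p(d)\,p(\mu).$$
Here $p(m)$ has finite support, $p(d)$ is a continuous distribution on $(0,1/2)$, $\sigma^2$ is a vector of hyperparameters, and $b_j=0$ for $j>m$. In their applications $m$ is uniform on $\{1,\dots,M\}$, $d$ is uniform on $(0,1/2)$, $\mu$ is normal, and $b_0,\dots,b_m$ are centered normal with inverse gamma variances. We call this the *default prior*.

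The likelihood involves only $(\theta,\mu)$. We may therefore integrate out $m$ and $\sigma^2$, leaving a probability distribution $\Pi$ on $\Theta\times\mathbb R$. The marginal density of the data, the posterior, and the estimate of $d$ are

$$q_n(x)=\int p_{\theta,\mu}(x)\,\mathrm d\Pi,\qquad \Pi(D|x)=\frac{\int_D p_{\theta,\mu}(x)\,\mathrm d\Pi}{q_n(x)},\qquad \widehat d=\int d\;\mathrm d\Pi(\theta,\mu|x). \tag{3}$$

## 3 Asymptotic Properties

True values carry a tilde. We abbreviate $\widetilde f=f_{\widetilde\theta}$, $\widetilde P=P_{\widetilde\theta,\widetilde\mu}$ and $\widetilde p=p_{\widetilde\theta,\widetilde\mu}$, and $\|\cdot\|$ is the Euclidean norm.

**Theorem 1.** *Let $\Pi$ be any probability distribution on $\Theta\times\mathbb R$ with $\Pi(d>0)=1$. Suppose the data come from a stationary Gaussian process with mean $\widetilde\mu\in\mathbb R$ and spectral density $f_{\widetilde\theta}$, where $\widetilde\theta\in\Theta$ satisfies*

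$$\Pi(\|\theta-\widetilde\theta\|<\delta)>0\quad\text{for every }\delta>0. \tag{4}$$

*Then $\Pi(\|\theta-\widetilde\theta\|\ge\epsilon\,|\,x)\to0$ in probability for every $\epsilon>0$, and $\widehat d\to\widetilde d$ in probability.*

**Remark 1.** Every hierarchical prior of Section 2.2 is covered, subject only to (4). The default prior satisfies (4) at every $\widetilde\theta\in\Theta$, because its component $m=M$ has a positive density. The theorem requires no independence or moment conditions, and $\widetilde\mu$ need not lie in the support of the prior for $\mu$.

**Remark 2.** The statement in Holan et al. (2009) contains no support condition, although their final bound divides by the prior mass of small neighborhoods of the true values. With no such condition the statement is false: if the prior confines $d$ to $[.1,.2]$, then $\widehat d$ cannot converge to $\widetilde d=.4$.

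Section 5.2 of that paper suggests that consistency persists when the true order exceeds the largest order allowed by the prior. In general it does not, so (4) cannot be replaced by a condition on $d$ alone.

**Proposition 1.** *Fix $M$ and use the default prior. There is a spectral density of the form (1), with $d=1/4$ and finite order greater than $M$, such that $\widehat d$ does not converge in probability to $1/4$ under the corresponding centered Gaussian process.*

## 4 Discussion

The model presents three difficulties: the pole, the unknown mean and the unbounded coefficients. The filter deals with all three at once, and the tests never invert a covariance matrix. The likelihood is examined only near the true parameter, where $d\ge0$ keeps the spectral densities bounded away from zero and an elementary trace inequality suffices.

Beyond basic analysis, linear algebra and Gaussian calculations, the proof of Theorem 1 uses two classical facts.

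* Hoeffding's (1963) inequality: if $B$ is binomial with parameters $k$ and $u$, then each of the events $B/k\ge u+\delta$ and $B/k\le u-\delta$ has probability at most $e^{-2k\delta^2}$ for $\delta>0$.
* Fejér's theorem: $n^{-1}\langle hJ_{\underline1}\rangle\to h(0)$ for continuous periodic $h$.

We have not pursued rates, unbounded order or negative $d$; for these see Rousseau et al. (2012) and Kruijer and Rousseau (2013).

## Appendix A - Asymptotics

Put $u(\lambda)=(1-\cos\lambda)/2$. A *band* is a set
$$I=\{\lambda\in[-\pi,\pi]:|u(\lambda)-u_0|\le2\delta\},\qquad \delta>0,\quad [u_0-2\delta,u_0+2\delta]\subset(0,1).$$
Thus a band consists of a closed interval in $(0,\pi)$ and its mirror image. For $r>1$, call a spectral density $f$ *$r$-separated on $I$* if either $f\ge r^4\widetilde f$ throughout $I$, or $f\le r^{-4}\widetilde f$ throughout $I$.

**Lemma 1.** *For each $\epsilon>0$ there are $r>1$ and finitely many bands such that every $f_\theta$ with $\|\theta-\widetilde\theta\|\ge\epsilon$ is $r$-separated on one of them.*

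**Proof.** For $v=(d,b_0,\dots,b_M)\in\mathbb R^{M+2}$ let
$$h_v(\lambda)=-2d\log|1-e^{-i\lambda}|+\sum_j b_j\cos(j\lambda).$$
This is linear in $v$, and $\log(f_\theta/\widetilde f)=h_{\theta-\widetilde\theta}$. If $v\ne0$, then $h_v$ is either unbounded near zero or a nonzero cosine polynomial, so it is nonzero at some point of $(0,\pi)$.

By joint continuity, each point of the sphere $\|v\|=\epsilon$ therefore has a neighborhood $V$, a band $I$, a sign and a number $\eta>0$ such that $\pm h_v\ge\eta$ on $I$ for all $v\in V$. Cover the sphere by finitely many such neighborhoods, take the smallest $\eta$, and set $r=e^{\eta/4}$. The lemma follows because $\theta-\widetilde\theta=sv$ with $\|v\|=\epsilon$ and $s\ge1$, and $h_{sv}=sh_v$. □

**Lemma 2.** *Fix a band $I$ and $r>1$. There are $c>0$ and sets $A_n\subset\mathbb R^n$ such that, for all large $n$,*
$$\widetilde P(A_n^c)\le e^{-cn}\qquad\text{and}\qquad \sup_{f,\mu}P_{f,\mu}(A_n)\le e^{-cn},$$
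*where the supremum is over all $\mu\in\mathbb R$ and all spectral densities $f$ that are $r$-separated on $I$.*

**Proof.** *The filter.* Let $k=\lfloor n/3\rfloor$, $N=n-2k$ and $\rho=e^{-2k\delta^2}$. Define
$$\psi(\lambda)=\Pr(|B/k-u_0|\le\delta),\qquad B\sim\text{Binomial}(k,u(\lambda)).$$
This is a polynomial of degree at most $k$ in $\cos\lambda$, so $\psi(\lambda)=\sum_{|j|\le k}\psi_je^{-ij\lambda}$ with real $\psi_j$. Clearly $0\le\psi\le1$ and $\psi(0)=0$. By Hoeffding's inequality, $\psi\le\rho$ outside $I$, and $\psi(\lambda)\to1$ whenever $|u(\lambda)-u_0|<\delta$.

The $N$ filtered values $z_t=\sum_j\psi_jx_{t-j}$, $k<t\le n-k$, are functions of the sample. Set
$$T=\sum_t z_t^2,\qquad w=N\langle\psi^2\widetilde f\,1_I\rangle,\qquad A_n=\{|x_1|\le n,\ \ r^{-2}w\le T\le r^2w\}.$$
Fatou's lemma gives $\liminf w/n>0$.

*The law of $T$.* Under $P_{f,\mu}$ the vector $z$ is $\mathcal N(0,\Sigma_N(\psi^2f))$, the mean vanishing because $\psi(0)=0$. Hence $T$ has the law of $\xi'\Sigma_N(\psi^2f)\xi$, where $\xi$ is standard normal in $\mathbb R^N$. By (2) this equals $W_f+R_f$, where
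$$W_f=\langle\psi^2f\,1_IJ_\xi\rangle,\qquad R_f=\langle\psi^2f\,1_{I^c}J_\xi\rangle\ge0.$$

Write $W=W_{\widetilde f}$. It has the law of $\sum_j\kappa_j\xi_j^2$, where the $\kappa_j$ are the eigenvalues of $\Sigma_N(\psi^2\widetilde f1_I)$. These sum to $w$ and lie in $[0,L]$, with $L=\max_I\widetilde f<\infty$. For $|t|\le1/4$ we have $\log \mathbb Ee^{t(\xi_1^2-1)}=-t-\frac12\log(1-2t)\le2t^2$. Thus $\log\mathbb Ee^{t(W-w)}\le2t^2Lw$ for $|t|\le1/(4L)$. Put $\tau=1-1/r$, so that $1+\tau\le r$. Markov's inequality with $t=\pm\tau/(4L)$ gives

$$\Pr(W\notin[w/r,\,rw])\le\Pr(|W-w|\ge\tau w)\le2e^{-\tau^2w/(8L)}. \tag{A.1}$$

*Large variance.* Suppose $\langle f\rangle>1/\rho$. Since $x_1$ is normal with variance $\langle f\rangle$,
$$P_{f,\mu}(A_n)\le P_{f,\mu}(|x_1|\le n)\le 2n(2\pi\langle f\rangle)^{-1/2}\le n\sqrt\rho .$$

*Moderate variance.* Suppose $\langle f\rangle\le1/\rho$, which includes $f=\widetilde f$ for large $n$. Then $\mathbb ER_f\le N\rho^2\langle f\rangle\le n\rho$. By Markov's inequality and (A.1), we have $R_f\le1$ and $w/r\le W\le rw$, except with probability at most $n\rho+2e^{-\tau^2w/(8L)}$. When these inequalities hold,

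$$\begin{aligned}
w/r\le W_f+R_f&\le rw+1 &&\text{if } f=\widetilde f,\\
W_f+R_f&\ge r^4W\ge r^3w &&\text{if } f\ge r^4\widetilde f\text{ on }I,\\
W_f+R_f&\le r^{-4}W+1\le r^{-3}w+1 &&\text{if } f\le r^{-4}\widetilde f\text{ on }I.
\end{aligned}$$

Once $w$ exceeds a constant depending only on $r$, the sum lies in $[r^{-2}w,r^2w]$ in the first case and outside this interval in the other two.

All the exceptional probabilities above are exponentially small in $n$, with bounds free of $f$ and $\mu$. So is the normal tail probability $\widetilde P(|x_1|>n)$. □

Next let $K(p,q)=\int p\log(p/q)$ denote the Kullback–Leibler divergence, and put $a=\frac14\exp(-\sum_j|\widetilde b_j|)$. Since $f_\theta\ge\frac12\exp(-\sum_j|b_j|)$ for all $\theta\in\Theta$, we have $f_\theta\ge a$ for $\theta$ near $\widetilde\theta$. Theorem 1 needs only the case $g=\widetilde f$ of the next lemma.

**Lemma 3.** *Assume (4) and $\Pi(d>0)=1$. For every spectral density $g\ge a$,*
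$$\limsup_{n\to\infty} n^{-1}K(p_{g,\widetilde\mu},q_n)\le a^{-1}\langle|g-\widetilde f|\rangle .$$
*In particular, $K(\widetilde p,q_n)=o(n)$.*

**Proof.** Write $\Sigma=\Sigma_n$. For a spectral density $f\ge a$, let $s_n(f)=\underline1'\Sigma^{-1}(f)\underline1$. The divergence between two normal laws is given by
$$2K(p_{g,\widetilde\mu},p_{f,\mu})=\operatorname{tr}\{\Sigma^{-1}(f)\Sigma(g-f)\}+\log\det\{\Sigma^{-1}(g)\Sigma(f)\}+(\mu-\widetilde\mu)^2s_n(f).$$
Applying $\log y\le y-1$ to the eigenvalues bounds the second term by $\operatorname{tr}\{\Sigma^{-1}(g)\Sigma(f-g)\}$. Replacing $\pm(f-g)$ by $|f-g|$ can only increase the two traces, and both inverse matrices have eigenvalues in $(0,1/a]$. By (2), therefore,

$$K(p_{g,\widetilde\mu},p_{f,\mu})\le na^{-1}\langle|f-g|\rangle+\tfrac12(\mu-\widetilde\mu)^2s_n(f). \tag{A.2}$$

We have $s_n(f)/n\le1/a$. Moreover, with $v=\Sigma^{-1}(f)\underline1$, Parseval's identity and the Cauchy–Schwarz inequality give the classical bound
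$$s_n(f)^2=(v'\underline1)^2\le\langle fJ_v\rangle\langle J_{\underline1}/f\rangle=s_n(f)\langle J_{\underline1}/f\rangle .$$
When $d>0$, the function $1/f_\theta$ is continuous and vanishes at zero. Hence $s_n(f_\theta)/n\to0$ by Fejér's theorem.

Fix $\eta>0$. Dominated convergence shows that $\langle|f_\theta-\widetilde f|\rangle\to0$ as $\theta\to\widetilde\theta$. By (4), there is thus a set $U$ with $\Pi(U)>0$ on which $f_\theta\ge a$, $\langle|f_\theta-\widetilde f|\rangle\le\eta$, $d>0$ and $\mu$ is bounded. Let $\Pi_U$ be $\Pi$ conditioned on $U$. Since $q_n\ge\Pi(U)\int p_{\theta,\mu}\,\mathrm d\Pi_U$, Jensen's inequality gives
$$K(p_{g,\widetilde\mu},q_n)\le-\log\Pi(U)+\int K(p_{g,\widetilde\mu},p_{\theta,\mu})\,\mathrm d\Pi_U .$$
Divide by $n$ and use (A.2) and bounded convergence. The upper limit is at most $a^{-1}(\langle|g-\widetilde f|\rangle+\eta)$, and $\eta$ is arbitrary. □

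**Proof of Theorem 1.** We conclude by the argument of Schwartz (1965) and Barron (1988). Fix $\epsilon>0$ and let $D=\{(\theta,\mu):\|\theta-\widetilde\theta\|\ge\epsilon\}$. Intersect the sets of Lemma 2 over the bands of Lemma 1. This yields sets $A_n$ and a constant $c>0$ such that, for large $n$,

$$\widetilde P(A_n^c)\le e^{-cn},\qquad \sup_{(\theta,\mu)\in D}P_{\theta,\mu}(A_n)\le e^{-cn}. \tag{A.3}$$

Let $p$ and $q$ be positive probability densities on $\mathbb R^n$, and let $P$ be the law with density $p$. The negative part of $\log(p/q)$ is at most $q/p$, which has $P$-expectation one. Markov's inequality applied to the positive part gives

$$P(p>e^{cn/2}q)\le\frac{2\{K(p,q)+1\}}{cn}. \tag{A.4}$$

By (3), Fubini's theorem and (A.3),
$$\int_{A_n}\Pi(D|x)\,q_n(x)\,\mathrm dx=\int_DP_{\theta,\mu}(A_n)\,\mathrm d\Pi\le e^{-cn}.$$
Use this on $A_n\cap\{p\le e^{cn/2}q_n\}$, and bound $\Pi(D|x)$ by one elsewhere. With (A.4) we obtain

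$$\mathbb E_P\,\Pi(D|x)\le P(A_n^c)+\frac{2\{K(p,q_n)+1\}}{cn}+e^{-cn/2}. \tag{A.5}$$

For $P=\widetilde P$ the right side tends to zero, by (A.3) and Lemma 3. This proves the first assertion. The second follows because $|\widehat d-\widetilde d|\le\epsilon+\frac12\Pi(D|x)$ and $\epsilon$ is arbitrary. □

## Appendix B - The Support Condition

**Proof of Proposition 1.** We apply Appendix A with white noise as the reference point. That is, we take $\widetilde\theta=0$ and $\widetilde\mu=0$, so that $\widetilde f=1$, $a=1/4$ and (4) holds. Let $\epsilon=1/8$, and let $D$, $A_n$ and $c$ be as in (A.3).

Now draw the data from $P=P_{g,0}$, with density $p$, where $g\ge1/4$ is a spectral density. Put $\Delta=\langle|g-1|\rangle$. By (A.2), $K(p,\widetilde p)\le4n\Delta$. Since
$$P(A_n^c)\le P(p>e^{cn/2}\widetilde p)+e^{cn/2}\widetilde P(A_n^c),$$
(A.3) and (A.4) give $\limsup P(A_n^c)\le8\Delta/c$. Lemma 3 gives $\limsup K(p,q_n)/n\le4\Delta$. Hence (A.5) and the bound $\widehat d\le\frac18+\frac12\Pi(D|x)$ yield

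$$\limsup_{n\to\infty}\mathbb E_P\,\widehat d\le\frac18+\frac{8\Delta}{c}, \tag{B.1}$$

where $c$ does not depend on $g$.

For $0<\delta<1$, the Weierstrass approximation theorem provides a cosine polynomial $h$ that is uniformly within $\delta$ of $\frac12\log\max(|1-e^{-i\lambda}|,\delta)$. Then $g=|1-e^{-i\lambda}|^{-1/2}e^{h}$ has the form (1) with $d=1/4$, and
$$\tfrac14<e^{-\delta}\le g(\lambda)\le e^{\delta}\big(1+\delta^{1/2}|1-e^{-i\lambda}|^{-1/2}\big).$$
Thus $\Delta\to0$ as $\delta\to0$, and we may choose $\delta$ so that $\Delta<c/64$. By (B.1), $\limsup\mathbb E_P\,\widehat d<1/4$. Since $\widehat d$ is bounded, it cannot converge in probability to $1/4$. Finally, the order of $g$ exceeds $M$, for otherwise Theorem 1 would apply. □
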